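# Strong convergence to fixed points of continuous demicontractive mappings in every reflexive Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an iteration that uses only convex combinations, norms and one value of the mapping per step. In every reflexive Banach space, it converges strongly to a fixed point of every continuous demicontractive self-mapping of a closed convex set that has a fixed point. No smoothness, strict convexity, Opial condition or demiclosedness is assumed. In every nonreflexive space, some such mapping defeats all iterations built from convex combinations, so the result characterizes reflexivity. A version of the method converges for all nonexpansive self-mappings of bounded closed convex sets exactly when the space has the fixed point property. The method contains a backtracking search, and no general rate is claimed. For uniformly convex spaces we also give an inertial-type algorithm that needs no backtracking search.

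*2020 Mathematics Subject Classification.* 47H09, 47J26, 46B10.

*Keywords.* demicontractive mapping, mean value iteration, strong convergence, reflexive Banach space.

## 1. Introduction

The *fixed point problem* is a common form of many equilibrium, feasibility and operator equation problems. Let $C$ be a nonempty closed convex subset of a real Banach space $X$ and let $T:C\to C$. The problem is as follows:

$$\text{Find } \bar x\in C \text{ such that } T\bar x=\bar x. \tag{1}$$

Its solution set is denoted by $Fix(T)$.

In 1953, Mann [14] proposed solving (1) by averaging. We call $\{x_n\}$ a *mean value sequence* if

$$x_{n+1}\in\operatorname{conv}\{x_0,Tx_0,\dots,Tx_n\},\qquad n\ge0. \tag{2}$$

The standard example is $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$. For nonexpansive $T$, Reich [21] proved its weak convergence in uniformly convex spaces with a Fréchet differentiable norm. Even in Hilbert space, strong convergence can fail for this iteration [5] and for Cesàro means [2].

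In 1967, Halpern [7] introduced the anchored iteration

$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)Tx_n.$$

Shioji and Takahashi [22] extended its strong convergence to Banach spaces, assuming among other things a uniformly Gâteaux differentiable norm. Chidume and Zegeye [4] used the same smoothness condition for Lipschitz pseudocontractions.

A second approach is the hybrid method [1, 18]. Matsushita and Takahashi [17] extended it to smooth uniformly convex spaces. Each of their steps, however, requires the closed convex hull of a whole set of approximate fixed points. Computability aspects of (1) were studied by Neumann [19].

Demicontractive mappings were introduced by Hicks and Kubicek [10] and Măruşter [16]. Recently, Hanjing, Suantai and Cho [9] treated them together with a split equilibrium problem in Hilbert spaces. After extragradient steps that produce $w_n$, their method computes

$$\begin{cases}s_n=w_n+\theta_n(w_n-w_{n-1}),\\ u_n=(1-\alpha_n)s_n+\alpha_nTs_n,\\ x_{n+1}=P_{D_n\cap Q_n}(x_1),\end{cases}$$

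where $D_n$ and $Q_n$ are half-spaces. Their proof uses the inner product to show that the averaged step does not move away from fixed points and that $D_n$ is convex. It also assumes that $I-T$ is demiclosed at zero. This raises the question of which properties of the space are actually needed to approximate fixed points of demicontractive mappings in norm.

In this paper, we answer this question for continuous mappings and mean value sequences: reflexivity is necessary and sufficient (Corollary 3.6). We also find the exact condition for continuous quasi-nonexpansive mappings, and we show that for nonexpansive mappings the fixed point property alone yields a convergent iteration. To our knowledge, no strongly convergent iteration using finitely many values of $T$ per step was previously known even for nonexpansive mappings in all uniformly convex spaces.

Three ingredients have classical sources. A search that revises each guess only finitely often is familiar from limiting recursion [6]. Our Euler polygons follow Martin [15]. Condition (i) of Theorem 3.7 is a form of Bruck's conditional fixed point property [3].

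## 2. Preliminaries

We write $G=I-T$ and denote closed balls by $B[x,r]$. The duality mapping is

$$J(x)=\{\varphi\in X^*:\langle x,\varphi\rangle=\|x\|^2=\|\varphi\|^2\}.$$

**Definition 2.1.** A mapping $T:C\to C$ is said to be:

1. *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in C$, $q\in Fix(T)$;
2. *demicontractive* if $Fix(T)\ne\emptyset$ and there is $\kappa>0$ such that, for all $x\in C$ and $q\in Fix(T)$, some $\varphi\in J(x-q)$ satisfies
$$\langle Gx,\varphi\rangle\ge\kappa\|Gx\|^2;\tag{3}$$
3. *hemicontractive* if the preceding condition holds with $\kappa=0$;
4. *pseudocontractive* if, for all $x,y\in C$, some $\varphi\in J(x-y)$ satisfies $\langle Gx-Gy,\varphi\rangle\ge0$.

In Hilbert space, (3) with $\kappa=(1-k)/2$ is the $k$-demicontractivity used in [9]. Quasi-nonexpansive mappings, demicontractive mappings and pseudocontractions with a fixed point are all hemicontractive.

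We say that $X$ has *compact faces* if every closed convex subset of its unit sphere is compact. Strictly convex spaces have compact faces.

The space $X$ has the *fixed point property* (FPP) if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. Reflexive spaces with normal structure have the FPP [12]. The recent preprint [20] states that all reflexive spaces do. We use [20] only in the sentence following Corollary 3.8.

**Lemma 2.2** ([11, 13]).

1. If $X$ is not reflexive, some $\varphi\in X^*$ of norm one does not attain its norm on the closed unit ball.
2. Every noncompact closed convex subset of $X$ has a continuous self-mapping without fixed points.

**Lemma 2.3** ([8, 15]). *Let $K\subseteq X$ be nonempty, closed and convex. Let $T:K\to X$ be continuous, with $\operatorname{dist}(p-tGp,K)=o(t)$ as $t\downarrow0$ for every $p\in K$.*

1. *If $K$ is compact, then $T$ has a fixed point in $K$.*
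2. *If $T$ is pseudocontractive, then for every $x\in K$ there is a unique $y\in K$ with $y+Gy=x$, and $x\mapsto y$ is nonexpansive.*

**Lemma 2.4** ([23]). *Let $X$ be uniformly convex and $R>0$. There is a strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*

$$2\left\|\tfrac{u+v}2\right\|^2\le\|u\|^2+\|v\|^2-g(\|u-v\|),\qquad u,v\in B[0,R].$$

**Lemma 2.5.** *Let $T$ satisfy (3) with $\kappa\ge0$. Let $q\in Fix(T)$, $x\in C$, $\alpha\in(0,1]$ and $y=x-\alpha Gx$. Then*

$$\|y-q\|+\alpha\kappa\frac{\|Gy\|^2}{\|y-q\|}\le\|x-q\|+\alpha\|Gy-Gx\|,\tag{4}$$

*where the fraction is read as $0$ if $y=q$.*

*Proof.* Assume $y\neq q$, and take $\varphi\in J(y-q)$ as in (3). Apply $\varphi$ to the identity

$$y-q+\alpha Gy=x-q+\alpha(Gy-Gx)$$

and divide by $\|y-q\|$. □

## 3. Main Results

Unless stated otherwise, we assume in this section that $T:C\to C$ is continuous, that $F:=Fix(T)\neq\emptyset$, and that one of the following holds:

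- **(A)** $T$ is quasi-nonexpansive and $\mu=0$;
- **(B)** $T$ is hemicontractive and $\mu=1$.

Here $\mu$ is a parameter of the algorithms. Put $\mathbb D=\{1,\frac12,\frac14,\dots\}$, $\varepsilon_0=\infty$, and $\varepsilon_j=2^{-j}$ for $j\ge1$.

A *list with root* $z\in C$ is a sequence of pairs $(y_i,e_i)\in C\times[0,\infty)$ that begins with $(y_0,e_0)=(z,0)$. We call $y_i$ an *entry* and $e_i$ its *defect*. New pairs $(y,e)$ are produced by two kinds of instructions, where $\alpha\in\mathbb D$:

$$\begin{aligned}M(a,b):&\quad y=\tfrac12(y_a+y_b),&& e=\max\{e_a,e_b\};\\ E(a,\alpha):&\quad y=y_a-\alpha Gy_a,&& e=e_a+\mu\alpha\|Gy-Gy_a\|.\end{aligned}$$

A list of *level* $j$ first executes $E(0,\frac12),\dots,E(j-1,\frac12)$. Then, for $m=0,1,2,\dots$, it executes in a fixed order all instructions with $a,b\le m$ and $\alpha\ge2^{-m}$.

If $e\le\varepsilon_j/2$, the pair $(y,e)$ is *accepted* and appended to the list. Otherwise a copy of $(z,0)$ is appended. Thus every instruction refers to entries that already exist.

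Let $L_j(z)$ be the infinite list obtained by continuing forever. Every instruction is executed in it. Each of its entries is produced and accepted at some step; the root is produced by $M(0,0)$.

**Algorithm 3.1.**

**Initialization.** Take $x_0\in C$, compute $Tx_0$ and set $n=0$. Form a stack consisting of one list, with level $0$ and root $x_0$.

**Step 1.** Let the top list have level $j$ and root $z$. Execute its next instruction, call the point produced $x_{n+1}$, and compute $Tx_{n+1}$. If the point is not accepted, go to Step 4.

**Step 2.** If $\|x_{n+1}-z\|>\varepsilon_j$, delete the top list and go to Step 4.

**Step 3.** If $\|Gx_{n+1}\|\le4^{-j-1}$, open on top of the stack a new list with level $j+1$ and root $x_{n+1}$.

**Step 4.** Set $n:=n+1$ and go to Step 1.

By induction, $\{x_n\}$ is a mean value sequence. It contains every point at which $T$ is evaluated. The algorithm uses neither $\kappa$ nor any constant of $X$.

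**Lemma 3.1.** *Every pair $(y,e)$ in $L_j(z)$ satisfies $\|y-q\|\le\|z-q\|+e$ for all $q\in F$.*

*Proof.* We argue by induction along the list. For $M(a,b)$, use the convexity of the norm. For $E(a,\alpha)$, use quasi-nonexpansiveness in case (A) and (4) in case (B). □

**Lemma 3.2.** *Suppose that, for all $j$ and $z$, the closure of the set of entries of $L_j(z)$ meets $F$. Then $\{x_n\}$ converges strongly to a point of $F$.*

*Proof.* Call a list *permanent* if it is never deleted. The list of level $0$ is permanent. We claim that a permanent list of level $j$ opens a permanent list of level $j+1$.

Suppose it does not. Then it is on top of the stack infinitely often, so it executes all its instructions. Let $p\in F$ lie in the closure of its entries. By continuity, it produces an accepted point $y$ with

$$\|y-p\|\le\varepsilon_{j+1}/4,\qquad\|Gy\|\le4^{-j-1}.$$

The list is not deleted at Step 2, so Step 3 opens a list with root $y$. By Lemma 3.1, every entry $y'$ of $L_{j+1}(y)$ satisfies

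$$\|y'-y\|\le\|y'-p\|+\|y-p\|\le2\|y-p\|+\varepsilon_{j+1}/2\le\varepsilon_{j+1}.$$

The new list is therefore permanent. This contradiction proves the claim.

Let $z_j$ be the root of the permanent list of level $j$. For $j\ge1$ we have

$$\|z_{j+1}-z_j\|\le2^{-j},\qquad\|Gz_j\|\le4^{-j}.$$

Hence $z_j\to x^*\in F$, and $\|z_j-x^*\|\le2\varepsilon_j$.

Fix $j\ge1$ and consider any iteration that begins after the permanent list of level $j$ has been opened. By Step 2, all entries of the top list lie within $\sum_{i\ge j}\varepsilon_i=2\varepsilon_j$ of $z_j$, and so in $B[x^*,4\varepsilon_j]$. The next iterate is either a midpoint of two such entries or a point of a segment $[y,Ty]$ with $y$ such an entry. Since $T$ is continuous and $Tx^*=x^*$, it follows that $x_n\to x^*$. □

It remains to find fixed points in the closures of the lists. In case (B), a list need not be invariant under $T$, because points with large defect are rejected. The next lemma provides a substitute.

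Fix $L_j(z)$. Let $R_c$ be the set of its entries that occur with defect less than $c$, and put

$$K=\bigcap_{c>0}\overline{R_c}.\tag{5}$$

Each $R_c$ is closed under midpoints and is bounded by Lemma 3.1. Thus $K$ is bounded, closed and convex, and $z\in K$.

**Lemma 3.3.** *Let $X$ be reflexive and assume (B). Let $q\in F$, $p\in K$ and $\omega>0$. For every sufficiently small $t>0$ there is $w\in K$ such that*

$$\|w-(p-tGp)\|\le\omega t,\qquad\|w-q\|\le\|p-q\|.$$

*If $T$ is demicontractive and $Gp\ne0$, the second inequality can be made strict.*

*Proof.* If $Gp\ne0$, we may assume $\omega\le\|Gp\|/2$. Choose $\delta>0$ such that $\|Gx-Gp\|\le\omega$ on $C\cap B[p,\delta]$. Put $N=\|Gp\|+\omega$ and fix $t\in(0,1]$ with $tN\le\delta/2$.

Let $0<c<\min\{\delta/2,\varepsilon_j/4\}$. Choose $v_0\in R_c$ with $\|v_0-p\|<c$, and put $\tau_0=0$. Given $v_k\in C$ and $\tau_k<t$, let $\alpha_k$ be the largest $\alpha\in\mathbb D$ such that

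$$\tau_k+\alpha<t,\qquad\|G(v_k-\alpha Gv_k)-Gv_k\|\le c.\tag{6}$$

Such an $\alpha$ exists by continuity. Set $v_{k+1}=v_k-\alpha_kGv_k$ and $\tau_{k+1}=\tau_k+\alpha_k$.

By induction,

$$\|v_k-p\|\le c+\tau_kN\le\delta.$$

Also by induction, $v_k$ is an entry of $L_j(z)$ with defect less than $c+c\tau_k$. Indeed, this bound is less than $2c<\varepsilon_j/2$, so the instructions that produce the $v_k$ are accepted.

Since $\|v_{k+1}-v_k\|\le\alpha_kN$, the sequence $\{v_k\}$ converges to some $v\in\overline{R_{2c}}$. Let $\tau=\lim\tau_k$. If $\tau<t$, choose $\alpha\in\mathbb D$ with $\tau+\alpha<t$ and $\|G(v-\alpha Gv)-Gv\|<c$. By continuity, this $\alpha$ satisfies (6) for all large $k$, which contradicts $\alpha_k\to0$. Therefore $\sum_k\alpha_k=t$, and

$$\|v-(p-tGp)\|\le\|v_0-p\|+\sum_k\alpha_k\|Gv_k-Gp\|\le c+\omega t.\tag{7}$$

Put

$$\gamma=\frac{\kappa\|Gp\|^2}{4(\|p-q\|+\delta)},$$

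which does not depend on $c$. If $\gamma>0$, then $\|Gv_k\|\ge\|Gp\|/2$ and $0<\|v_k-q\|\le\|p-q\|+\delta$ for all $k$. Whether or not $\gamma>0$, (4) therefore gives

$$\|v_{k+1}-q\|\le\|v_k-q\|+\alpha_k(c-\gamma).$$

Summing over $k$, we obtain

$$\|v-q\|\le\|p-q\|+2c-\gamma t.\tag{8}$$

Now let $c\downarrow0$. By reflexivity, a sequence of the corresponding points $v$ converges weakly to some $w$. The sets $\overline{R_c}$ are nested and weakly closed, so $w\in K$. By weak lower semicontinuity of the norm, (7) and (8) give both assertions. □

**Theorem 3.4.** *Let $X$ be a reflexive Banach space, let $C\subseteq X$ be closed and convex, and let $T:C\to C$ be continuous with $Fix(T)\neq\emptyset$. Suppose that one of the following holds:*

- (a) *$T$ is demicontractive;*
- (b) *$T$ is hemicontractive and $X$ has compact faces;*
- (c) *$T$ is pseudocontractive and $X$ has the FPP.*

*Then, for every $x_0\in C$, Algorithm 3.1 with $\mu=1$ converges strongly to a fixed point of $T$.*

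*Proof.* By Lemma 3.2, it suffices to show that each set $K$ in (5) meets $F$. Fix $q\in F$ and let $P$ be the set of points of $K$ nearest to $q$. It is closed and convex, and it is nonempty by reflexivity.

(a) Let $p\in P$. If $Gp\ne0$, Lemma 3.3 gives a point of $K$ strictly closer to $q$. Hence $p\in F$.

(b) The set $P$ either equals $\{q\}$ or lies in a sphere about $q$, so it is compact. For $p\in P$, the point $w$ of Lemma 3.3 belongs to $P$. Thus $\operatorname{dist}(p-tGp,P)=o(t)$, and Lemma 2.3(1) gives a fixed point in $P$.

(c) By Lemmas 3.3 and 2.3(2), $(I+G)^{-1}$ is a nonexpansive self-mapping of $K$. By the FPP it has a fixed point, which is a zero of $G$. □

We next show that the assumptions on $X$ in (a) and (b) cannot be weakened for any mean value method.

**Theorem 3.5.** *Suppose that $X$ is not reflexive or does not have compact faces. Then there are a bounded closed convex set $C$, a continuous quasi-nonexpansive $T:C\to C$ with $Fix(T)=\{0\}$, and $x_0\in C$ such that no mean value sequence starting at $x_0$ has $0$ as a weak cluster point. If $X$ is not reflexive, $T$ can also be chosen demicontractive.*

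*Proof.* We first construct a functional $\varphi\in X^*$, a nonempty bounded closed convex set $Q\subseteq\{\varphi=1\}$, and a continuous fixed-point-free mapping $S:Q\to Q$ with $\|Sx\|\le\|x\|$.

Suppose that $Q$ is a noncompact closed convex subset of the unit sphere. Separating $Q$ from the open unit ball gives $\varphi$, and Lemma 2.2(2) gives $S$.

Suppose instead that $X$ is not reflexive. Take $\varphi$ from Lemma 2.2(1) and let

$$Q=\{x:\varphi(x)=1,\ \|x\|\le2\}.$$

The norm exceeds $1$ on $Q$ and has infimum $1$ there. Choose $u_m\in Q$ with $\|u_m\|<1+2^{-m-1}$ for $m\ge0$. Define $u:(1,2]\to Q$ by $u(1+2^{-m})=u_m$ and linear interpolation. Then $u$ is continuous and $\|u(s)\|<s$. Put

$$h(x)=\frac{\|x\|-\|u(\|x\|)\|}{16}\in(0,1),\qquad Sx=x-h(x)\big(x-u(\|x\|)\big).$$

Then $S:Q\to Q$ is continuous and $\|Sx\|<\|x\|$. Since $\|x-u(\|x\|)\|\le4$, every $\psi\in J(x)$ satisfies

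$$\langle x-Sx,\psi\rangle\ge h(x)\|x\|\big(\|x\|-\|u(\|x\|)\|\big)\ge16h(x)^2\ge\|x-Sx\|^2.\tag{9}$$

In either case, define

$$C=\{sx:0\le s\le1,\ x\in Q\},\qquad T(sx)=sSx.$$

Since $s=\varphi(sx)$ and $Q$ is bounded, $C$ is closed and convex, and $T$ is well defined and continuous. Moreover, $Fix(T)=\{0\}$ and $\|Ty\|\le\|y\|$ on $C$. In the nonreflexive case, (9) and homogeneity give (3) with $\kappa=1$.

Finally, every mean value sequence that starts in $Q$ stays in $Q$, where $\varphi=1$. So it cannot have $0$ as a weak cluster point. □

Combining Theorems 3.4 and 3.5, we obtain the following characterization.

**Corollary 3.6.** *For a Banach space $X$, the following are equivalent:*

1. *$X$ is reflexive.*
2. *For every continuous demicontractive self-mapping of a closed convex subset of $X$ and every starting point, Algorithm 3.1 with $\mu=1$ converges strongly to a fixed point.*
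3. *For every such mapping and starting point, some mean value sequence has a weak cluster point that is a fixed point.*

*If "demicontractive" is replaced by "quasi-nonexpansive" or by "hemicontractive", the equivalence holds with statement 1 replaced by "$X$ is reflexive and has compact faces".*

In case (A), there is an exact criterion for each individual mapping, in any Banach space.

**Theorem 3.7.** *Let $X$ be a Banach space and let $T:C\to C$ be continuous and quasi-nonexpansive. The following are equivalent:*

- (i) *Every nonempty closed convex $T$-invariant subset of $C$ meets $F$.*
- (ii) *For every $x_0\in C$, Algorithm 3.1 with $\mu=0$ converges strongly to a point of $F$.*
- (iii) *For every $x_0\in C$, some mean value sequence starting at $x_0$ has a weak cluster point in $F$.*

*Proof.* Assume (i). All defects are zero, so the set of entries of $L_j(z)$ is closed under midpoints and under $T$. Its closure is convex and $T$-invariant, and therefore meets $F$. Lemma 3.2 gives (ii).

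Clearly (ii) implies (iii). Finally, a mean value sequence that starts in a closed convex invariant set stays in it, and such a set is weakly closed. Hence (iii) implies (i). □

**Corollary 3.8.** *A Banach space has the FPP if and only if Algorithm 3.1 with $\mu=0$ converges strongly to a fixed point for every nonexpansive self-mapping of a nonempty bounded closed convex subset and every starting point.*

*Proof.* The FPP gives $F\neq\emptyset$ and condition (i) of Theorem 3.7. The converse is immediate. □

Given the theorem of [20], Corollary 3.8 and Theorem 3.4(c) apply in every reflexive Banach space.

On problems where the Mann iteration contracts the distance to $F$, the search eventually switches itself off.

**Proposition 3.9.** *Assume (A) and let $U=(I+T)/2$. Suppose that there is $\rho\in(0,1)$ with*

$$\operatorname{dist}(Ux,F)\le\rho\operatorname{dist}(x,F),\qquad x\in C.$$

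*Then Algorithm 3.1 satisfies $x_{n+1}=Ux_n$ for all large $n$, and $\|x_n-x^*\|=O(\rho^n)$ for some $x^*\in F$.*

*Proof.* Write $d(x)=\operatorname{dist}(x,F)$. Since $d(x)\le d(Ux)+\|Gx\|/2$ and $T$ is quasi-nonexpansive,

$$2(1-\rho)d(x)\le\|Gx\|\le2d(x).$$

For $m\ge n$ we have $\|U^mx-U^nx\|\le2d(U^nx)\le2\rho^nd(x)$. So every orbit of $U$ converges to a point of $F$ at rate $O(\rho^n)$, and condition (i) of Theorem 3.7 holds. By the proof of Lemma 3.2, lists of every level are opened.

Choose $j_0\ge1$ such that $2^{-j}\le1-\rho$ and $4\rho^j\le1-\rho$ for all $j\ge j_0$. Consider a list of level $j\ge j_0$ with root $z$. Since $\|Gz\|\le4^{-j}$, its entries satisfy

$$\|y-z\|\le2d(z)\le\frac{4^{-j}}{1-\rho}\le\varepsilon_j.$$

Thus the list is permanent. Its first $j$ instructions produce $Uz,\dots,U^jz$, and

$$\|GU^jz\|\le\frac{\rho^j4^{-j}}{1-\rho}\le4^{-j-1}.$$

So it opens the next list during these instructions, and that list is again permanent. Consequently, once a list of level $j_0$ has been opened, every step is $x_{n+1}=Ux_n$. □

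In uniformly convex spaces, the lists can be replaced by a few stored points. These enter through differences of consecutive iterates, as in an inertial step.

**Algorithm 3.2.**

**Initialization.** Choose $\theta_j>0$ $(j\ge1)$ with $\sum_j\theta_j\le1$, radii $r_j\downarrow0$, and positive integers $\ell_n\uparrow\infty$. Take $x_0\in C$. Set $\tau_0=0$ and $b_{j,0}=x_0$ for all $j$.

**Step 1.** Let $\alpha_n$ be the largest $\alpha\in\mathbb D$ such that

$$\mu\|G(x_n-\alpha Gx_n)-Gx_n\|\le(1+\tau_n)^{-2}.$$

Put $t_n=x_n-\alpha_nGx_n$ and $\tau_{n+1}=\tau_n+\alpha_n$.

**Step 2.** Let $A_n=\{j\le\ell_n:\|t_n-b_{j,n}\|>r_j\}$. Put $b_{j,n+1}=\frac12(t_n+b_{j,n})$ for $j\in A_n$, and $b_{j,n+1}=b_{j,n}$ otherwise.

**Step 3.** Compute

$$x_{n+1}=t_n-\sum_{j\in A_n}\theta_j(b_{j,n+1}-b_{j,n}).\tag{10}$$

Set $n:=n+1$ and go to Step 1.

Step 1 is well defined by continuity, and in case (A) it is simply $t_n=Tx_n$. Only $\ell_n+O(1)$ vectors are stored, and $\ell_n$ may grow arbitrarily slowly.

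**Theorem 3.10.** *Let $X$ be uniformly convex, let $T$ be continuous, and assume (A) or (B). Then the sequence generated by Algorithm 3.2 converges strongly to a point of $F$.*

*Proof.* Equation (10) can be written as the convex combination

$$x_{n+1}=\Big(1-\sum_{j\in A_n}\theta_j\Big)t_n+\sum_{j\in A_n}\theta_jb_{j,n+1}.\tag{11}$$

Hence all the points lie in $C$. Fix $q\in F$. By (4) or by quasi-nonexpansiveness, $\|t_n-q\|\le\|x_n-q\|+\eta_n$, where

$$\eta_n=\frac{\alpha_n}{(1+\tau_n)^2}\le\frac2{1+\tau_n}-\frac2{1+\tau_{n+1}}.$$

Thus $\sum_n\eta_n\le2$. By induction, all the points lie in $B[q,R]$, where $R=\|x_0-q\|+2$.

Put

$$V_n=\|x_n-q\|^2+\sum_j\theta_j\|b_{j,n}-q\|^2.$$

By (11), convexity and Lemma 2.4,

$$\begin{aligned}V_{n+1}&\le V_n+2R\eta_n-\sum_{j\in A_n}\theta_j\Big(\|t_n-q\|^2+\|b_{j,n}-q\|^2-2\|b_{j,n+1}-q\|^2\Big)\\&\le V_n+2R\eta_n-\sum_{j\in A_n}\theta_jg(r_j).\end{aligned}$$

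Since $V_0\le 2R^2$, each index $j$ belongs to at most $(2R^2+4R)/(\theta_jg(r_j))$ of the sets $A_n$. Therefore $b_{j,n}$ is eventually a constant $b_j$, and $\|t_n-b_j\|\le r_j$ for all large $n$. As $r_j\to0$, the sequence $\{t_n\}$ is Cauchy. Let $x^*$ be its limit. Since

$$\|x_{n+1}-t_n\|\le R\sum_{j\in A_n}\theta_j\to0,$$

we also have $x_n\to x^*$.

We claim that $\tau_n\to\infty$. Otherwise, the bounds $(1+\tau_n)^{-2}$ stay above some $c>0$. Choose $\alpha\in\mathbb D$ with $\|G(x^*-\alpha Gx^*)-Gx^*\|<c$. By continuity, $\alpha_n\ge\alpha$ for all large $n$, which is a contradiction.

Finally, the sequence $w_n=x_n+\sum_j\theta_jb_{j,n}$ is bounded, and (10) gives $w_{n+1}-w_n=-\alpha_nGx_n$. Hence

$$Gx^*=\lim_{n\to\infty}\frac1{\tau_n}\sum_{k<n}\alpha_kGx_k=\lim_{n\to\infty}\frac{w_0-w_n}{\tau_n}=0.\qquad\square$$

## 4. Examples

The first example satisfies the assumptions of Theorem 3.4(a) but is not demiclosed.

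**Example 4.1.** Let $X=C$ be $\ell_2$ with any equivalent norm, and let $\{f_n\}_{n\ge0}$ be the unit vector basis. Put

$$h(x)=\min\Big\{3,\ \inf_{n\ge1}\big(\|x-f_0-f_n\|+\tfrac1n\big)\Big\},\qquad Tx=(1-h(x))x.$$

The function $h$ is continuous. It is positive because $\{f_0+f_n\}$ has no norm cluster point. Hence $Fix(T)=\{0\}$, and (3) holds with $\kappa=1/3$.

The mapping is not quasi-nonexpansive, since $Tx=-2x$ when $\|x\|$ is large. Moreover, $f_0+f_n\rightharpoonup f_0\notin Fix(T)$ while $G(f_0+f_n)\to0$. Thus $I-T$ is not demiclosed at zero.

The second example shows that, for nonexpansive mappings, some assumption on $X$ is needed even if methods outside the class (2) are allowed.

**Example 4.2.** *No deterministic method based on evaluations of $T$ converges, even weakly, to a fixed point for every nonexpansive self-mapping of the positive part of the unit ball of $c_0$ that has a fixed point.*

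Here a method chooses its $n$th query point from the earlier answers, receives the value of $T$ there, and outputs a point that depends on the answers so far.

Write the elements of $c_0$ as $(s,a,b)\in\mathbb R\times c_0\times c_0$, with the supremum norm. Let $C$ be the set on which all coordinates lie in $[0,1]$. For sequences $\lambda,\nu$ in $(0,1]$, define

$$T_{\lambda,\nu}(s,a,b)=\big(s,\ (s,\,a_1\wedge\lambda_1,\,a_2\wedge\lambda_2,\dots),\ (1-s,\,b_1\wedge\nu_1,\,b_2\wedge\nu_2,\dots)\big),$$

where $\wedge$ denotes the minimum. This is a nonexpansive self-mapping of $C$. Solving coordinate by coordinate shows that it has a fixed point with first coordinate $s$ exactly when

$$s\wedge\inf\lambda=0\qquad\text{and}\qquad(1-s)\wedge\inf\nu=0.\tag{12}$$

Suppose that a method as described exists. Start with all $\lambda_i=\nu_i=1$ and proceed in phases, each containing at least one query.

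In an odd phase, when the $n$th query is made, choose an unused index $i$ such that all queries so far have $a_i\le1/n$. This is possible because the queries lie in $c_0$. Set $\lambda_i=1/n$, which changes no earlier answer, and answer using the current parameters. End the phase when the first coordinate of the output exceeds $2/3$.

The phase must end. Otherwise the limiting parameters would be consistent with all answers and would satisfy $\inf\lambda=0<\inf\nu$. By (12), the only fixed point would have $s=1$, so the first coordinate of the outputs would tend to $1$.

In an even phase, modify $\nu$ in the same way until the first coordinate of the output is less than $1/3$. This phase ends for the same reason.

After all phases, $\inf\lambda=\inf\nu=0$. The resulting mapping has fixed points and agrees with every answer given. However, the first coordinates of the outputs do not converge, which is a contradiction.

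## 5. Conclusion

We have determined in which Banach spaces fixed points of continuous demicontractive mappings can always be approximated in norm by mean value sequences. The main results are as follows:

1. One algorithm succeeds in every reflexive space, and no mean value method succeeds for all such mappings in a nonreflexive space.
2. For continuous quasi-nonexpansive or hemicontractive mappings, the exact condition is reflexivity together with compact faces. For nonexpansive mappings on bounded closed convex sets, it is the fixed point property.
3. In uniformly convex spaces, an inertial-type algorithm with arbitrarily slowly growing memory converges for all continuous hemicontractive mappings.

These results have limitations. Algorithm 3.1 may perform an exhaustive search, and we give a rate only under the hypothesis of Proposition 3.9. The limit is not identified as a projection of $x_0$. We assume continuity where [9] assumes demiclosedness, and we do not treat the equilibrium constraints considered there.
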